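\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tCE}{\widetilde{\mathrm{CE}}}

\title{Neural networks can be learned with little information:\\ log-star bounds without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalization bound based on the mutual information between the training set and the hypothesis is useful only if some accurate learner keeps this quantity small. On a finite input space $\X$, the generic guarantee is proportional to $\log|\X|$. Guarantees involving only the iterated logarithm $\log^*|\X|$ are known for thresholds and halfspaces through differential privacy, but their extension to private learning of all VC classes was recently refuted. We prove such guarantees for every model computed from $k$ real parameters by $T$ arithmetic operations, comparisons and standard activation functions. This includes deep ReLU networks and transformers, with unbounded weights. Each such model has a deterministic approximate empirical risk minimizer whose mutual information with $n$ examples is polynomial in $k$, $T$, $\log n$ and $\log^*|\X|$, under every data distribution. For cross-entropy training, this yields a point-wise bound on the error probability that decays as $1/n$, up to logarithms. The same construction gives a proper, agnostic, differentially private learner with sample complexity polynomial in $k$, $T$ and $\log^*|\X|$, and private synthetic data for semialgebraic queries.

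\medskip
\noindent\emph{Keywords:} Generalization, Mutual information, Cross-entropy, Differential privacy, Neural networks.
\end{abstract}

\section{Introduction}

An algorithm that retains little information about its training set cannot overfit by much \cite{XR,BMNSY}. Vera, Rey Vega and Piantanida \cite{PACMAN} showed that this principle takes a particularly simple form when a classifier is trained with cross-entropy and tested with accuracy. In their PACMAN bounds, the error probability exceeds the training cross-entropy by a term of order $I(S;\h)/n$, where $S$ consists of $n$ examples and $\h$ is the learned classifier.

These bounds leave open whether a given model can be trained so that the training loss and the information are both small. On a finite input space $\X$, counting hypotheses shows that $O(d\log|\X|)$ nats suffice for a class of VC dimension $d$. This grows linearly with the number of bits used to write an input. The dependence on $\X$ cannot be removed altogether, even for thresholds on a line \cite{BMNSY,NSY,LM}. The question is how weak it can be made.

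The sharpest answers come from differential privacy. Private learning of thresholds takes about $\log^*|\X|$ examples \cite{BNS,BNSV,ALMM,KLMNS,CLNSS}, and halfspaces can be learned with a similar dependence on $\X$ and a polynomial dependence on the dimension \cite{BMNS,KMST,NTY,KT}. It was conjectured that a log-star bound holds for every VC class, until Stemmer and Tsfadia found a counterexample \cite{ST}.

Neural networks lie between these two results. The methods for halfspaces use convexity, which the loss of a network lacks. We show that convexity is not needed. A bound on the number of connected pieces of the loss landscape is enough, and this number may be exponential in the size of the model.

\subsection{Our Contributions}
\begin{itemize}
\item We construct a deterministic approximate minimizer for non-convex objectives whose output ranges over a short list when a few blocks of data are replaced arbitrarily (Theorem~\ref{thm:select}). The key step reduces the search for a point in a union of many intervals to the interior point problem (Lemma~\ref{lem:union}).
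\item We deduce that any model with few connected pieces can be trained with mutual information that depends on the domain only through $(\log^*|\X|)^2$. We also obtain a PACMAN bound with logarithmic dependence on the confidence (Theorem~\ref{thm:info}).
\item We obtain a proper agnostic private learner for the same models (Theorem~\ref{thm:private}).
\item We show that these bounds are polynomial in the model size for general architectures (Example~\ref{ex:program}) and for cross-entropy training of ReLU networks (Example~\ref{ex:relu}). The method also produces private synthetic data (Example~\ref{ex:synth}).
\end{itemize}
These results concern information and sample size. We make no claim of computational efficiency, or about the information retained by gradient descent.

Section~\ref{sec:setting} describes the setting and earlier work. Section~\ref{sec:analysis} introduces the two notions on which the analysis rests. Section~\ref{sec:main} contains the main results and Section~\ref{sec:conclusion} concludes. Four auxiliary proofs are given in the appendix.

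\subsection{Notation and conventions}
Entropy and mutual information are written $H(\cdot)$ and $I(\cdot\,;\cdot)$, and $\log$ is the natural logarithm. The iterated logarithm $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change between occurrences. An interval is any nonempty connected subset of $\R$, possibly a single point. We write $\|f\|_\infty=\sup_\theta|f(\theta)|$ and assume $n\ge2$.

\section{Setting and Basics}\label{sec:setting}

\subsection{General Framework}
Examples $z=(x,y)$ belong to a finite set $\Z=\X\times\Y$. The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from an unknown distribution $p$. A model with $k$ real parameters is described by its loss $\ell:\R^k\times\Z\to[0,1]$. Its risk, and its empirical risk on a sequence $B$ of examples, are
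\[
\Ls_p(\theta)=\mathop{\E}_{z\sim p}[\ell(\theta,z)],\qquad \Ls_B(\theta)=\frac1{|B|}\sum_{z\in B}\ell(\theta,z).
\]
All our learners are \emph{proper}: they return a parameter vector of the model.

A soft classifier $\h$ assigns to each input a probability vector on $\Y$ with positive entries. Following \cite{PACMAN}, put
\[
R_p(\h)=1-\mathop{\E}_{(x,y)\sim p}[\h(x)_y],\quad
\tCE_p(\h)=-\log(1-R_p(\h)),\quad
\CE_S(\h)=-\frac1n\sum_{(x,y)\in S}\log\h(x)_y .
\]
Here $R_p(\h)$ is the error probability when the prediction is drawn from $\h(x)$, and $R_p(\h)\le\tCE_p(\h)$.

A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-\emph{differentially private} \cite{DR} if
$\Prob(\mathcal M(S)\in E)\le e^\varepsilon\Prob(\mathcal M(S')\in E)+\delta$
for every event $E$ and all training sets $S,S'$ that differ in one example.

\subsection{Some known results on learning with limited information}

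\begin{theorem}[\cite{PACMAN}]\label{thm:pacman}
For every learner and every $\beta\in(0,1]$, with probability at least $1-\beta$,
\[
\tCE_p(\h)\le\CE_S(\h)+\frac{I(S;\h)+1}{n\beta}.
\]
\end{theorem}

Theorem~\ref{thm:pacman} reduces generalization to the control of $I(S;\h)$. Livni and Moran \cite{LM} showed that, at any fixed sample size, no accurate learner of thresholds keeps the information bounded as the domain grows. Finite Littlestone dimension implies finite information complexity \cite{PNG}, and private learning is possible with a nearly linear number of examples in that dimension \cite{MY}. However, the Littlestone dimension of thresholds is already of order $\log|\X|$.

\begin{theorem}[\cite{ALMM}]\label{thm:almm}
A learner of thresholds on an ordered set $\X$ that uses $n$ examples, has error at most $1/16$ with probability at least $15/16$, and is $(0.1,c/(n^2\log n))$-differentially private for a small absolute constant $c$, must have $n=\Omega(\log^*|\X|)$.
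\end{theorem}

This lower bound applies to every model that contains thresholds on its domain. It is far from tight for general classes: some classes $\mathcal H$ of VC dimension at most two require $\Omega(\log\log\log|\mathcal H|)$ examples to be learned privately \cite{ST}. Some structure beyond the VC dimension is therefore necessary.

The closest positive results concern halfspaces. The learners of \cite{BMNS,KMST,NTY} fix one coordinate at a time and use convexity to make each one-dimensional objective unimodal; see also \cite{KT}. Nissim, Tsfadia and Yan \cite{NTY} optimize this objective on separate blocks of data and take a private interior point of the solutions. We borrow both the coordinate-wise scheme and the use of blocks. For a non-convex loss, though, a point between two good solutions can be arbitrarily bad.

A classifier defined by polynomial inequalities can also be linearized and treated as a Boolean combination of halfspaces, using the closure results of \cite{ABMS}. For a deep network this generally costs a factor exponential in its size and gives an improper learner. It also does not apply to transcendental activations.

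\section{List-Stability Analysis}\label{sec:analysis}

\subsection{Definitions}
The first notion measures how far a model is from being convex.

\begin{definition}\label{def:tame}
Let $\Phi$ be a map on $\R^k$ with finitely many values. For $1\le i\le k$, a prefix $w\in\R^{i-1}$ and a value $v$, put
\[
F_v(w)=\{t\in\R:\ \Phi(w,t,w')=v\text{ for some }w'\in\R^{k-i}\}.
\]
The map $\Phi$ is \emph{$M$-tame} if, for every $i$ and $w$, the numbers of connected components of the sets $F_v(w)$ add up, over $v$, to at most $M$. A loss is $M$-tame at sample size $n$ if $\theta\mapsto(\ell(\theta,z_1),\dots,\ell(\theta,z_n))$ is $M$-tame for all $z_1,\dots,z_n\in\Z$.
\end{definition}

An $M$-tame map takes at most $M$ values, and any function of it is again $M$-tame. For a tame loss, our bounds are expressed in terms of
\begin{equation}\label{eq:Vkappa}
V=\log(nM),\qquad \kappa=\log^*(nM|\Z|).
\end{equation}
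In the examples of Section~\ref{sec:examples}, $V$ does not depend on $|\X|$ and matches the standard upper bounds on the VC dimension up to logarithms.

The second notion concerns algorithms whose input is divided into $m$ blocks.

\begin{definition}
A map $A$ on a set of $m$-tuples is \emph{$(\rho,L)$-list stable} if, for every tuple $c$, it takes at most $L$ values on the tuples that differ from $c$ in at most $\rho$ positions. The tuple $c$ need not belong to the domain of $A$.
\end{definition}

The list may depend on $c$, and the algorithm does not have to know it. This is a worst-case, local relative of list replicability \cite{CMY,DPVV}. Local measures of stability also appear in recent work on the sample complexity of private learning \cite{SR,NG}.

\subsection{Relation between list stability and information measures}

\begin{lemma}\label{lem:entropy}
Divide $S$ into $m\ge2$ blocks in a fixed way, and let $\hat\theta=A(S)$ be $(1,L)$-list stable. Then
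\[
I(S;\hat\theta)=H(\hat\theta)\le m\log L.
\]
Moreover, for any family $(\h_\theta)$ of soft classifiers and any $\beta\in(0,1]$, with probability at least $1-\beta$,
\[
\tCE_p(\h_{\hat\theta})\le\CE_S(\h_{\hat\theta})+\frac mn\log\frac L\beta .
\]
\end{lemma}

\begin{proof}
Let $P(\theta)=\Prob(A(S)=\theta)$. Let $P_j(\theta)$ be the probability that the blocks other than the $j$th can be completed to a training set with output $\theta$. List stability gives $\sum_\theta P_j(\theta)\le L$. The Loomis--Whitney inequality for product measures \cite{Finner} states that $P(\theta)^{m-1}\le\prod_jP_j(\theta)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:renyi}
\sum_\theta P(\theta)^{1-1/m}\le\frac1m\sum_{j=1}^m\sum_\theta P_j(\theta)\le L .
\end{equation}
Jensen's inequality now gives $H(\hat\theta)=m\,\E\log P(\hat\theta)^{-1/m}\le m\log L$.

As observed in \cite{PACMAN}, the variable $G_\theta=\exp(n\tCE_p(\h_\theta)-n\CE_S(\h_\theta))$ has mean one for each fixed $\theta$. Indeed, it is the product of the independent variables $\h_\theta(x_i)_{y_i}/(1-R_p(\h_\theta))$. By H\"older's inequality and \eqref{eq:renyi},
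\[
\E\big[G_{\hat\theta}^{1/m}\big]=\sum_\theta\E\big[\mathbf 1\{\hat\theta=\theta\}G_\theta^{1/m}\big]\le\sum_\theta P(\theta)^{1-1/m}\le L.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Log-Star Bounds: Main Results}\label{sec:main}

\subsection{Stable minimization of non-convex objectives}

We start with the task of finding a point between the smallest and the largest of $m$ integers.

\begin{lemma}\label{lem:ip}
Let $\rho\ge1$, $r\ge2\log^*N+3$ and $m\ge2\rho r+1$ be integers. There is a $(\rho,3(3m^2)^r)$-list stable map $\mathrm{IP}:\{0,\dots,N-1\}^m\to\{0,\dots,N-1\}$ such that $\min_jb_j\le\mathrm{IP}(b)\le\max_jb_j$ for every $b$.
\end{lemma}

The proof, given in Appendix~\ref{app:ip}, is a deterministic version of the TreeLog recursion of Kaplan et al.\ \cite{KLMNS}, which builds on \cite{BNS,BNSV}.

The next lemma replaces convexity. Its algorithm picks an anchor point with no regard for stability. The anchor is never released, and it influences the unchanged inputs in only a few possible ways.

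\begin{lemma}\label{lem:union}
Let $\F$ be a finite family of subsets of $\R$, each a union of at most $M$ intervals. Let $\rho\ge1$, $r\ge2\log^*(4M|\F|+1)+3$ and $m\ge2\rho r+1$. There is a map $\mathrm{Sel}$, defined on the tuples $(F_1,\dots,F_m)\in\F^m$ that have a common point, which returns a point of $\bigcup_jF_j$ and is $(\rho,\,3(2Mm+1)(3m^2)^r)$-list stable.
\end{lemma}

\begin{proof}
The endpoints of all the intervals divide $\R$ into $N\le4M|\F|+1$ cells, each a point or an open interval. Number the cells $0,\dots,N-1$ from left to right and fix a representative in each. Every member of $\F$ is then a union of at most $M$ maximal runs of consecutive cells.

Given $(F_1,\dots,F_m)$, let the anchor $a$ be the first cell common to all the sets. Let $b_j$ be the last cell of the run of $F_j$ that contains $a$. Return the representative of the cell $\mathrm{IP}(b)$. If $b_j$ is the largest coordinate of $b$, then $a\le\mathrm{IP}(b)\le b_j$, so the output belongs to $F_j$.

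Now fix $(G_1,\dots,G_m)\in\F^m$. For any cell $a$, let $c_j(a)$ be the last cell of the run of $G_j$ containing $a$, or $0$ if there is no such run. As $a$ increases, each $c_j(a)$ changes at most $2M$ times. Hence the vector $c(a)$ takes at most $2Mm+1$ values.

If an input differs from $(G_j)$ in at most $\rho$ positions and has anchor $a$, then its vector $b$ differs from $c(a)$ in at most $\rho$ positions. Applying Lemma~\ref{lem:ip} to each possible vector $c(a)$ gives the stated number of outputs. Entries $G_j\notin\F$ agree with no input, so allowing them cannot increase this number.
\end{proof}

The list size is only linear in $M$, and our bounds will involve its logarithm. This is why exponentially many components are affordable.

\begin{theorem}\label{thm:select}
Let $\B$ be a finite set, and for each $B\in\B$ let $f_B:\R^k\to[0,1]$ be $M$-tame. For positive integers $n$ and $\rho$, put
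\begin{equation}\label{eq:params}
r=2\log^*(4M|\B|+1)+3,\qquad m=2\rho r+1,\qquad
L=\big[3(n+1)(2Mm+1)(3m^2)^r\big]^k.
\end{equation}
There is a $(\rho,L)$-list stable map $A:\B^m\to\R^k$ with the following property. Whenever a function $f$ satisfies $\|f_{B_j}-f\|_\infty\le\gamma$ for all $j$,
\begin{equation}\label{eq:accuracy}
f\big(A(B_1,\dots,B_m)\big)\le\inf f+k\Big(2\gamma+\frac1n\Big).
\end{equation}
\end{theorem}

\begin{proof}
The coordinates of the output $\hat\theta$ are chosen in order. Suppose that $w=(\hat\theta_1,\dots,\hat\theta_{i-1})$ has been chosen. For $\tau\in\{0,1/n,\dots,1\}$ and $B\in\B$, define
\[
F(B,w,\tau)=\{t\in\R:\ f_B(w,t,w')\le\tau\text{ for some }w'\}.
\]
By tameness, this is a union of at most $M$ intervals. Let $\tau_i$ be the smallest $\tau$ for which the sets $F(B_j,w,\tau)$, $1\le j\le m$, have a common point. It exists because $\tau=1$ qualifies. Let $\hat\theta_i$ be the result of applying to these sets the map $\mathrm{Sel}$ associated with the family $\{F(B,w,\tau_i):B\in\B\}$.

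\emph{Stability.} Consider the inputs that differ from a fixed tuple in at most $\rho$ blocks. For each pair $(w,\tau_i)$, the map $\mathrm{Sel}$ is fixed, and its arguments differ from a fixed tuple of sets in at most $\rho$ positions. There are $n+1$ choices of $\tau_i$. By Lemma~\ref{lem:union}, each prefix $w$ therefore has at most $L^{1/k}$ continuations, and there are at most $L$ outputs.

\emph{Accuracy.} Let $\mu_i$ be the infimum of $f$ over the vectors that begin with $\hat\theta_1,\dots,\hat\theta_i$. Thus $\mu_0=\inf f$ and $\mu_k=f(\hat\theta)$. For any $\theta$ that begins with $w$, its $i$th coordinate is a common point as soon as $\tau\ge\max_jf_{B_j}(\theta)$. This maximum is at most $f(\theta)+\gamma$, so
\[
\tau_i\le\mu_{i-1}+\gamma+1/n.
\]
On the other hand, $\hat\theta_i\in F(B_j,w,\tau_i)$ for some $j$, which gives $\mu_i\le\tau_i+\gamma$. Summing over $i$ proves \eqref{eq:accuracy}.
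\end{proof}

\subsection{Learners with Little Information}

We apply Theorem~\ref{thm:select} to the square root of the empirical risk. This choice covers the slow and the fast rate together, through the following standard relative deviation bound. Appendix~\ref{app:dev} contains a proof.

\begin{lemma}\label{lem:dev}
Suppose that the loss vector on any $2s$ examples takes at most $M$ values, and let $B$ consist of $s$ i.i.d.\ examples. For $\beta\in(0,1]$, with probability at least $1-\beta$,
\[
\big\|\sqrt{\Ls_B}-\sqrt{\Ls_p}\big\|_\infty\le\sqrt{\frac{8\log(4M/\beta)}{s}} .
\]
\end{lemma}

\begin{theorem}\label{thm:info}
Let $\ell$ be $M$-tame at sample size $n$, and define $V$ and $\kappa$ by \eqref{eq:Vkappa}. There is a deterministic learner $S\mapsto\hat\theta$ with the following properties, for every distribution $p$ and every $\beta\in(0,1]$.
\begin{enumerate}
\item[(i)] $I(S;\hat\theta)\le CkV\kappa^2$.
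\item[(ii)] With probability at least $1-\beta$, both $\Ls=\Ls_S$ and $\Ls=\Ls_p$ satisfy
\[
\sqrt{\Ls(\hat\theta)}\le\inf_\theta\sqrt{\Ls(\theta)}+Ck\sqrt{\frac{\kappa\,(V+\log(1/\beta))}{n}} .
\]
\item[(iii)] For any family $(\h_\theta)$ of soft classifiers, with probability at least $1-\beta$,
\[
\tCE_p(\h_{\hat\theta})\le\CE_S(\h_{\hat\theta})+\frac{C\kappa\,\big(kV\kappa+\log(1/\beta)\big)}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\B$ be the set of nonempty sequences of at most $n/2$ examples, and put $f_B=\sqrt{\Ls_B}$. Each $f_B$ is $M$-tame. Since $|\B|\le(|\Z|+1)^n$, the parameters in \eqref{eq:params} satisfy
\begin{equation}\label{eq:size}
r\le C\kappa,\qquad\text{and}\qquad \log L\le CkV\kappa\quad\text{whenever }m\le n.
\end{equation}
Take $\rho=1$, so that $m\le C\kappa$.

If $n<2m$, return a fixed vector. Then (ii) is trivial for large $C$, and (i) and (iii) follow from Lemma~\ref{lem:entropy} with two blocks and list size one.

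Otherwise, divide $S$ into $m$ consecutive blocks whose sizes differ by at most one. These sizes lie between $n/(2m)$ and $n/2$. Return $\hat\theta=A(B_1,\dots,B_m)$. Parts (i) and (iii) follow from Lemma~\ref{lem:entropy} and \eqref{eq:size}.

By Lemma~\ref{lem:dev} and a union bound, with probability at least $1-\beta$,
\begin{equation}\label{eq:gamma}
\max_j\big\|f_{B_j}-\sqrt{\Ls_p}\big\|_\infty\le\gamma:=\sqrt{\frac{16m\log(4mM/\beta)}{n}} .
\end{equation}
Since $\Ls_S$ is a weighted average of the $\Ls_{B_j}$, the function $\sqrt{\Ls_S}$ lies between $\min_jf_{B_j}$ and $\max_jf_{B_j}$. It is therefore within $2\gamma$ of every $f_{B_j}$. Applying \eqref{eq:accuracy} to $f=\sqrt{\Ls_p}$ and to $f=\sqrt{\Ls_S}$ gives (ii).
\end{proof}

Up to logarithms, part (ii) gives an excess risk of order $k\sqrt{V\kappa/n}$ in general, and a risk of order $k^2V\kappa/n$ when some parameter has zero risk.

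\subsection{Private Learners}

With a larger radius $\rho$, list stability yields differential privacy. The conversion is a truncated exponential mechanism \cite{MT} with an inverse-sensitivity score \cite{AD}. It is proved in Appendix~\ref{app:dp}.

\begin{lemma}\label{lem:dp}
In the setting of Theorem~\ref{thm:select}, let $\varepsilon,\delta\in(0,1]$ and $\gamma>0$, and suppose that $\rho\ge(4/\varepsilon)\log(3L/\delta)$. There is an algorithm on $\B^m$ that is $(\varepsilon,\delta)$-differentially private with respect to replacing one block and has the following property. Whenever $\|f_{B_j}-f\|_\infty\le\gamma$ for all $j$, its output satisfies
\[
f(\hat\theta)\le\inf f+k(6\gamma+1/n)
\]
with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}\label{thm:private}
Let $\ell$ be $M$-tame at sample size $n$, and let $\varepsilon,\delta,\beta\in(0,1]$. There is an $(\varepsilon,\delta)$-differentially private proper learner such that, for every $p$, with probability at least $1-\beta-\delta$,
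\[
\sqrt{\Ls_p(\hat\theta)}\le\inf_\theta\sqrt{\Ls_p(\theta)}
+Ck\sqrt{\frac{\kappa\,\big(kV\kappa+\log(1/\delta)\big)\big(V+\log(1/\beta)\big)}{\varepsilon n}} .
\]
\end{theorem}

\begin{proof}
Use the objectives $f_B=\sqrt{\Ls_B}$ from the previous proof. Take $\rho=\lceil(4/\varepsilon)(CkV\kappa+\log(3/\delta))\rceil$, with $C$ as in \eqref{eq:size}. If $n<2m$, the claimed bound is trivial and a fixed output suffices. Otherwise \eqref{eq:size} verifies the hypothesis of Lemma~\ref{lem:dp}. Divide $S$ into $m$ blocks as before, and apply that lemma with $f=\sqrt{\Ls_p}$ and with $\gamma$ from \eqref{eq:gamma}. Replacing one example changes only one block.
\end{proof}

Ignoring logarithmic factors, excess risk $\alpha$ is reached with $k^3V^2\kappa^2/(\varepsilon\alpha^2)$ examples. In the realizable case, $\alpha^2$ can be replaced by $\alpha$. By Theorem~\ref{thm:almm}, the dependence on the domain cannot be better than linear in $\log^*|\X|$.

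\subsection{About the complexity $V$}\label{sec:examples}

It remains to bound $M$ for concrete models. A \emph{Pfaffian chain} of length $u$ is a sequence of analytic functions $\phi_1,\dots,\phi_u$ on $\R^k$ in which every first partial derivative of $\phi_i$ is a polynomial in $\theta,\phi_1,\dots,\phi_i$. A \emph{Pfaffian function} is a polynomial in $\theta$ and the members of a chain. We say that it has degrees at most $a$ if all the polynomials involved do. Ordinary polynomials correspond to $u=0$.

\begin{lemma}\label{lem:count}
Let $g_1,\dots,g_s$ be Pfaffian functions on $\R^k$. Suppose that each has its own chain of length at most $u$ and has degrees at most $a$, where $a\ge2$. Then $\theta\mapsto(\operatorname{sign}g_i(\theta))_{i\le s}\in\{-1,0,1\}^s$ is $M$-tame with
\[
M=2^{(ku)^2}(4ka)^{k+ku}(4s+2)^k .
\]
\end{lemma}

The proof is in Appendix~\ref{app:count}. It follows the counting method used for VC bounds by Karpinski and Macintyre \cite{KM}. We give three applications.

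\begin{example}[General architectures]\label{ex:program}
Suppose that, for each $z$, the loss is determined by the outcomes of the sign tests in a computation of at most $T$ steps from $\theta$ and real constants. A step is an addition, a subtraction, a multiplication, a branch on a sign, or an application of one of the functions
\[
e^t,\qquad(1+e^{-t})^{-1},\qquad\log(1+e^t),\qquad\operatorname{erf}(t),\qquad(1+t^2)^{-1/2}.
\]
These steps express ReLU, $\tanh$, GELU and max-pooling. They also express softmax, by iterating the third function to compute log-sum-exp, and normalization with a positive stabilizer, by iterating the fifth. The $0$--$1$ loss of a convolutional network or a transformer is therefore covered, with $T$ polynomial in the cost of a forward pass.

Along each branch, a tested value is Pfaffian with a chain of length $O(T)$ and degrees $2^{O(T)}$. On $n$ examples there are at most $nT3^T$ such values, and their signs determine the loss vector. Lemma~\ref{lem:count} gives
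\[
V=O(k^2T^2+k\log n),\qquad\kappa=O\big(\log^*(nkT|\Z|)\big).
\]
Hence the information in Theorem~\ref{thm:info} is polynomial in $k$, $T$, $\log n$ and $\log^*|\Z|$. Applying Theorem~\ref{thm:private} with $\beta/2$ and $\min\{\delta,\beta/2\}$, proper agnostic private learning to excess risk $\alpha$ with confidence $1-\beta$ takes
\[
\operatorname{poly}\big(k,\,T,\,\log^*|\Z|,\,1/\alpha,\,1/\varepsilon,\,\log(1/(\beta\delta))\big)
\]
examples.
\end{example}

\begin{example}[ReLU networks trained with cross-entropy]\label{ex:relu}
Consider a ReLU network with $W$ parameters, $D$ layers and at most $W$ units, including $|\Y|\ge2$ output logits $o_y$. Let
\[
\h_\theta(x)=\Big(1-\frac1n\Big)\operatorname{softmax}(o)+\frac1{n|\Y|}.
\]
This smoothing increases the cross-entropy by at most $2/n$ and bounds the log-loss by $\Lambda=\log(n|\Y|)$.

We first round the loss. For the label $y$, write $t_{y'}=o_{y'}-o_y$ and $\sigma_{y'}=(1+e^{-t_{y'}})^{-1}$ for $y'\ne y$. The softmax probability of $y$ is $(1+\sum_{y'\ne y}e^{t_{y'}})^{-1}$. Its derivative in each $\sigma_{y'}$ has absolute value at most one. Divide $[0,1]$ into $n^2|\Y|^2$ equal intervals and move each $\sigma_{y'}$ to the midpoint of its interval. This changes $-\log\h_\theta(x)_y$ by at most $1/n$. Let $\ell$ be the rounded loss divided by $\Lambda$. It is determined by comparing logit differences with constants.

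Next we count layer by layer, as in \cite{BMM}. Once the signs in the earlier layers are fixed on $n$ inputs, the tests in the next layer are polynomials in $\theta$ of degree at most $D$. Including the final comparisons, there are $(nW)^{O(1)}$ tests. By Lemma~\ref{lem:count}, each layer multiplies the number of sign patterns by at most $(nW)^{O(W)}$. Each complete pattern is a single sign condition on $(nW)^{O(1)}$ polynomials, so it contributes at most $(nW)^{O(W)}$ components in Definition~\ref{def:tame}. Thus $V=O(WD\log(nW))$.

Put $\kappa_0=\log^*(nW|\X|)$. Theorem~\ref{thm:info} gives a deterministic training rule with
\[
I(S;\hat\theta)\le CW^2D\,\kappa_0^2\log(nW).
\]
With probability at least $1-\beta$, its output satisfies both
\begin{align*}
\sqrt{\CE_S(\h_{\hat\theta})}&\le\inf_\theta\sqrt{\CE_S(\h_\theta)}+CW\log(nW)\sqrt{\frac{\kappa_0\,(WD+\log(1/\beta))}{n}},\\
R_p(\h_{\hat\theta})&\le\CE_S(\h_{\hat\theta})+C\,\frac{W^2D\,\kappa_0^2\log(nW)+\kappa_0\log(1/\beta)}{n}.
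\end{align*}
No margin condition or bound on the weights is needed.
\end{example}

\begin{example}[Private synthetic data]\label{ex:synth}
Let $\Z\subset\R^l$ be finite. Let $\ell(\theta,z)\in\{0,1\}$ be a Boolean combination of $t$ polynomial sign tests in $(\theta,z)\in\R^k\times\R^l$, of degree at most $a$, with $a\ge2$. Halfspace queries are a special case. Given $\alpha\in(0,1]$, we seek a sequence $U$ of $n_0$ points of $\R^l$ such that
\[
f(U):=\|\Ls_U-\Ls_p\|_\infty\le\alpha .
\]
By Lemmas~\ref{lem:dev} and~\ref{lem:count}, $\inf f\le\alpha/2$ for $n_0=\lceil Ck\log(2kta/\alpha)/\alpha^2\rceil$.

Regard $U$ as a vector of $k_0=n_0l$ parameters, and put $f_B(U)=\|\Ls_U-\Ls_B\|_\infty$. This objective takes at most $nn_0+1$ values. Each of its sublevel sets is defined by $(n+n_0)t$ or fewer polynomials and one block of $k$ universal quantifiers. Put $J=(n+n_0)ta$. By quantifier elimination \cite[Theorem~1.1]{Renegar}, such a set is a Boolean combination of sign tests on $J^{O(kk_0)}$ polynomials of degree $J^{O(k)}$. Lemma~\ref{lem:count} then shows that $f_B$ is $M$-tame with $\log M=O(kk_0^2\log(k_0J))$.

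We also have $\|f_B-f\|_\infty\le\|\Ls_B-\Ls_p\|_\infty$. By Lemmas~\ref{lem:dev} and~\ref{lem:count}, with probability at least $1-\beta$, all $m$ blocks satisfy
\[
\|f_{B_j}-f\|_\infty\le\gamma:=C\sqrt{\frac{m\,(k\log(nkta)+\log(m/\beta))}{n}}.
\]
Apply Lemma~\ref{lem:dp} in dimension $k_0$, choosing $\rho$ as in Theorem~\ref{thm:private}. The requirement $k_0(6\gamma+1/n)\le\alpha/2$ is met by
\[
n=\operatorname{poly}\big(k,\,l,\,\log(ta),\,\log^*|\Z|,\,1/\alpha,\,1/\varepsilon,\,\log(1/(\beta\delta))\big).
\]
With probability at least $1-\beta-\delta$, the resulting private dataset preserves the risk of every hypothesis to within $\alpha$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Standard neural architectures can be trained nearly optimally while revealing an amount of information that is polynomial in their size and almost independent of the input domain. They can also be learned privately with a comparable number of examples. For these models, the $\log^*|\X|$ lower bound for thresholds describes the cost of privacy on a large domain up to a polynomial, although this fails for general VC classes.

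Three questions remain. The first is whether the dependence on the number of parameters can be made nearly linear. The second is whether $(\log^*|\X|)^2$ can be reduced to a nearly linear dependence, as is known for thresholds \cite{CLNSS}. The third is whether similar guarantees can be obtained efficiently from an oracle for empirical risk minimization.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ip}}\label{app:ip}

We treat inputs as multisets. For multisets $b,c$ of equal size, let $d(b,c)=|b\setminus c|=|c\setminus b|$. This is at most the number of positions in which the corresponding vectors differ.

Applying the same function to all elements does not increase $d$. Neither does removing the smallest element from each multiset. This is clear if the minima agree. If $\min b<\min c$, removing $\min b$ decreases $|b\setminus c|$ by one, and removing $\min c$ increases it by at most one.

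Let $\lambda(N)=\lceil\log_2N\rceil+1$. This function is nondecreasing, and $\lambda(\lambda(N))\le\log_2N$ for $N\ge16$. Three iterations bring any $N\le16$ to at most $3$, and $\lambda(3)=3$. It therefore suffices to prove the following statement by induction on $r$.

\begin{quote}
If $r$ iterations of $\lambda$ bring $N$ to at most $3$, and $m\ge2\rho r+1$, then there is an interior point map on multisets of size $m$ that takes at most $3(3m^2)^r$ values on each set $\{b:d(b,c)\le\rho\}$.
\end{quote}

For $r=0$, return the minimum. For $r\ge1$, place the domain in order on the first $N$ leaves of a complete binary tree of height $\lceil\log_2N\rceil$. Identify each node with the set of leaves below it.

\emph{Construction.} Descend from the root, always moving to the child that contains more elements of $b$ and breaking ties to the left. This ends at a leaf $a\in b$. For each element of $b$, record the height of its lowest common ancestor with $a$. Delete the $2\rho$ smallest heights, and call the remaining multiset $\Gamma_a(b)$. It has $m-2\rho\ge2\rho(r-1)+1$ elements in a domain of size $\lambda(N)$. Apply the inductive map to obtain an interior point $t$ of $\Gamma_a(b)$. Let $v$ be the ancestor of $a$ at height $t$.

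Consider the first leaf of $v$, its last leaf and, if $t>0$, the last leaf of its left child. We claim that one of them lies in $[\min b,\max b]$. If $t=0$, the node $v$ is $a$ itself. Otherwise, since $t\le\max\Gamma_a(b)$, some $x\in b$ has a lowest common ancestor with $a$ of height at least $t$. If that height exceeds $t$, an end leaf of $v$ lies between $a$ and $x$. If it equals $t$, the last leaf of the left child lies between them. Return the first of these candidates that lies in $[\min b,\max b]$.

\emph{Counting the heights.} Fix $c$ and let $d(b,c)\le\rho$. With $a$ obtained from $b$ as above, we have $d(\Gamma_a(b),\Gamma_a(c))\le\rho$. We claim that $\Gamma_a(c)=\Gamma_x(c)$ for some $x\in c$.

This is immediate if $a\in c$. Otherwise, let $v_0$ be the lowest ancestor of $a$ that contains an element of $c$. Its child containing $a$ has no element of $c$, so it has at most $\rho$ elements of $b$. By the choice of the descent, the other child also has at most $\rho$ elements of $b$. Thus $v_0$ contains at most $2\rho$ elements of $c$. Let $x$ be one of them. Elements of $c$ outside $v_0$ have the same recorded height with respect to $a$ and to $x$, and this height exceeds that of $v_0$. The heights of the elements inside $v_0$ are deleted in both cases. This proves the claim.

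Consequently $\Gamma_a(c)$ has at most $m$ possible values. By induction, $t$ has at most $m\cdot3(3m^2)^{r-1}$ possible values.

\emph{Counting the outputs.} Since $t\ge\min\Gamma_a(b)$, the node $v$ contains at least $2\rho+1$ elements of $b$, and hence an element of $c$. For each $t$ there are therefore at most $m$ possible nodes $v$, with at most three outputs each. The total is at most $3(3m^2)^r$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

Let $B'$ be an independent copy of $B$. For fixed $\theta$ with $\Ls_p(\theta)>0$,
\[
\E\Big(\sqrt{\Ls_{B'}(\theta)}-\sqrt{\Ls_p(\theta)}\Big)^2\le\frac{\operatorname{Var}\Ls_{B'}(\theta)}{\Ls_p(\theta)}\le\frac1s .
\]
The left side is zero if $\Ls_p(\theta)=0$. By Markov's inequality, this deviation is at most $\sqrt{2/s}$ with probability at least $1/2$. Conditioning on $B$ and choosing a parameter with a large deviation, we obtain
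\[
\Prob\Big(\big\|\sqrt{\Ls_B}-\sqrt{\Ls_p}\big\|_\infty>t+\sqrt{2/s}\Big)
\le2\,\Prob\Big(\big\|\sqrt{\Ls_B}-\sqrt{\Ls_{B'}}\big\|_\infty>t\Big).
\]

Condition on the $2s$ examples, and swap the $i$th elements of the two blocks independently with probability $1/2$. Fix a nonzero loss vector $(a_i,a_i')_{i\le s}$. With independent uniform signs $\xi_i$ describing the swaps,
\[
\big|\sqrt{\Ls_B}-\sqrt{\Ls_{B'}}\big|\le\frac{\big|\sum_i\xi_i(a_i-a_i')\big|}{\sqrt{s\sum_i(a_i+a_i')}} .
\]
Since $(a_i-a_i')^2\le a_i+a_i'$, Hoeffding's inequality bounds the probability that this exceeds $t$ by $2e^{-st^2/2}$. Take a union bound over the at most $M$ loss vectors and set $t=\sqrt{2\log(4M/\beta)/s}$. The lemma follows because $t\ge\sqrt{2/s}$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Call a tuple of blocks \emph{good} if $\|f_{B_i}-f_{B_j}\|_\infty\le2\gamma$ for all $i,j$. For $S\in\B^m$, let $d_S(\theta)$ be the least number of blocks that must be replaced to obtain a good tuple $S'$ with $A(S')=\theta$. Put $d_S(\theta)=\infty$ if there is no such tuple. Introduce a failure symbol $\bot$ and the weights
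\[
w_S(\theta)=e^{-\varepsilon d_S(\theta)/2}\,\mathbf 1\{d_S(\theta)\le\rho\},\qquad w_S(\bot)=w_0:=e^{-\varepsilon\rho/4}.
\]
By list stability, at most $L$ parameters have positive weight. Let $Z_S\ge w_0$ be the total weight. The algorithm samples from $P_S=w_S/Z_S$ and replaces $\bot$ by the zero vector.

\emph{Privacy.} Let $S$ and $S'$ differ in one block, and put $\eta=Le^{-\varepsilon\rho/4}\le\delta/3$. If $d_S(\theta)<\rho$, then $d_{S'}(\theta)\le d_S(\theta)+1\le\rho$, so $w_S(\theta)\le e^{\varepsilon/2}w_{S'}(\theta)$. The parameters with $d_S(\theta)=\rho$ have total weight at most $Le^{-\varepsilon\rho/2}=\eta w_0$. Hence, for every set $E$ of outcomes,
\[
w_S(E)\le e^{\varepsilon/2}w_{S'}(E)+\eta w_0 .
\]
Exchanging $S$ and $S'$ and taking all outcomes gives $Z_{S'}\le(e^{\varepsilon/2}+\eta)Z_S$. Therefore
\[
P_S(E)\le e^{\varepsilon/2}(e^{\varepsilon/2}+\eta)P_{S'}(E)+\eta\le e^\varepsilon P_{S'}(E)+3\eta\le e^\varepsilon P_{S'}(E)+\delta .
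\]

\emph{Accuracy.} Suppose that all the objectives of $S$ are within $\gamma$ of $f$. Then $S$ is good, so $Z_S\ge1$ and $P_S(\bot)\le w_0\le\delta$. Any other outcome equals $A(S')$ for a good tuple $S'$ at distance at most $\rho<m$ from $S$. This tuple shares a block with $S$, so all its objectives are within $3\gamma$ of $f$. Now apply \eqref{eq:accuracy} to $S'$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

We use two classical facts.
\begin{enumerate}
\item[(a)] \emph{Khovanskii's bound} \cite[Corollary~3.3]{GV}. Consider Pfaffian functions on $\R^k$ with a common chain of length $u$ and degrees at most $a$, where $a\ge2$. Their common zero set has at most $2^{u^2}(4ka)^{k+u}$ connected components.
\item[(b)] \emph{Warren's inequality and Sard's theorem} \cite[Lemmas~7.7 and~7.9]{AB}. Let $\psi_1,\dots,\psi_q$ be smooth on $\R^k$. For almost every $(c_1,\dots,c_q)$, no $k+1$ of the sets $\{\psi_i=c_i\}$ have a common point. Moreover, the number of components of the complement of their union is at most the sum, over all subfamilies, of the number of components of the intersection of the subfamily.
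\end{enumerate}

Fix a prefix $w$ and restrict all functions to the remaining coordinates, which we again denote by $\theta$. This increases neither the dimension, the chain lengths nor the degrees.

Choose any finite collection of components of the sets $F_\sigma(w)$, where $\sigma$ ranges over sign vectors. We must show that there are at most $M$ of them. For each chosen component of $F_\sigma(w)$, choose a point with sign vector $\sigma$ whose first coordinate lies in that component. For each $\sigma$, choose a finite set $Y_\sigma\subset\R\setminus F_\sigma(w)$ that separates its chosen components.

Take $R$ larger than $\|\theta\|^2$ at all the chosen points. Take $\eta>0$ smaller than every nonzero value of $|g_i|$ at these points. For $0\le\zeta<\eta/2$, define the compact sets
\[
K_\sigma(\zeta)=\big\{\theta:\ \|\theta\|^2\le R+1,\quad\sigma_ig_i(\theta)\ge\eta/2\text{ if }\sigma_i\ne0,\quad|g_i(\theta)|\le\zeta\text{ if }\sigma_i=0\big\}.
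\]
They are disjoint for distinct $\sigma$. Every point of $K_\sigma(0)$ has sign vector $\sigma$, so its first coordinate is not in $Y_\sigma$. By compactness, the same holds for $K_\sigma(\zeta)$ for some $\zeta>0$ and all $\sigma$.

For each $g_i$, choose four level sets, with one level in each of
\[
(-\eta,-\eta/2),\qquad(-\zeta,0),\qquad(0,\zeta),\qquad(\eta/2,\eta).
\]
Add a level set of $\|\theta\|^2$ with level in $(R,R+1)$. Choose these $4s+1$ levels so that (b) applies.

A chosen point with sign vector $\sigma$ lies on none of these level sets, and its component in their complement is contained in $K_\sigma(\zeta)$. Distinct chosen points therefore lie in distinct components: either their sets $K_\sigma(\zeta)$ are disjoint, or an element of $Y_\sigma$ separates their first coordinates.

There are at most $(4s+2)^k$ subfamilies of at most $k$ level sets. The functions in each subfamily have a common chain of length at most $ku$. By (a) and (b), the number of chosen points is at most $2^{(ku)^2}(4ka)^{k+ku}(4s+2)^k$. \qed

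\end{document}
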